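# With Fixed Numbers of Classes, Minimum-Loss Joint Quantization Has a PTAS Exactly When One Side Is Binary, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of minimizing the mutual information lost when finite random variables $X$ and $Y$ are quantized to $M$ and $N$ classes, for fixed $M,N\ge2$. If $\min(M,N)=2$, we give a deterministic polynomial-time approximation scheme (PTAS) for arbitrary distributions, and show that no fully polynomial scheme exists unless P = NP. If $M,N\ge3$, approximation within a factor $1.002$ is NP-hard. The same hardness holds for the loss of multi-information among three or more variables, even with one bit for each.

## 1 Introduction

A table of co-occurrences can be summarized by grouping its rows and its columns so that the smaller table keeps as much of the dependence as possible. In neural coding the groups are classes of stimuli and of responses [9, 19]. In machine learning the task is called information-theoretic co-clustering [8], and it is closely related to the multivariate information bottleneck [11].

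Let $p(x,y)$ be the distribution of a pair $(X,Y)$ of finite random variables. We use natural logarithms, so that

$$I(X,Y)=\sum_{x,y}p(x,y)\ln\frac{p(x,y)}{p(x)p(y)}.$$

A *joint quantizer* consists of a map $f$ from the values of $X$ (the rows) to $M$ classes and a map $g$ from the values of $Y$ (the columns) to $N$ classes. Its *loss* is

$$D(f,g)=I(X,Y)-I(f(X),g(Y)).$$

Random maps cannot lower the minimum loss, because the retained information is convex in each map when the other is held fixed. In *one-sided* quantization only the columns are grouped.

Mumey and Gedeon [19] proved that both problems are NP-hard to solve exactly, by writing PARTITION on the diagonal of $p$. Their closing note points to approximation schemes without pursuing them. Hardness of this numerical kind leaves room even for a fully polynomial scheme.

Later guarantees mostly concern one-sided quantization. It can be solved exactly when $X$ is binary [18]. In its formulation as Kullback–Leibler clustering it has a logarithmic approximation [6], and it has a PTAS for a fixed number of classes when the probabilities are bounded away from zero [1]. It is APX-hard when the number of classes is part of the input [7]. The information bottleneck is also NP-hard [4].

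For joint quantization, the alternating method of [8] reaches a local optimum. Constant factors are known for co-clustering under matrix norms [2], and the guarantees for Bregman divergences in [16] depend on bounds on the curvature of the divergence. We know of no earlier approximation scheme for $D$, and of no hardness of approximation with $M$ and $N$ fixed.

We settle the existence of a scheme for every fixed $M,N\ge2$, assuming P ≠ NP: there is one if and only if $\min(M,N)=2$. The scheme allows zero probabilities and classes of any mass. A similar boundary between two and three classes appears in the exact complexity of co-clustering under the maximum norm [5].

The proof views a quantizer as a way of predicting the entries of $p$. Predictions that are too large incur an essentially quadratic cost. Predictions that are too small incur a cost with an unbounded logarithm, which can encode a hard constraint problem once both sides have three classes. When one side has two classes, the classes of the other side are linearly ordered, and this second cost becomes a cut function.

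We borrow several ideas. These are the use of Hellinger distance as a proxy for divergence [6], the separate treatment of small and large optima [17], enumeration in a low-rank approximation [12], and linearization of the supermodular part of an objective [20].

## 2 Results

### 2.1 Bounds on the Information Loss

The input is a table of nonnegative integers, written in binary, with total $Q$ and no zero row or column. Dividing it by $Q$ gives $p$. We write $n$ for the length of the input.

The symbols $\mathbb E_x$ and $\mathbb E_y$ denote averages over the marginals, and $\mathbb E=\mathbb E_x\mathbb E_y$ is the average over their *product*. Put

$$L(x,y)=\frac{p(x,y)}{p(x)p(y)},\qquad d(a,b)=a\ln\frac ab-a+b,$$

with $d(0,b)=b$. Then $\mathbb E_yL=1$ and $\mathbb E\,L\ln L=I(X,Y)$.

Split $d=d^++d^-$, where $d^+=d\cdot\mathbf 1[b<a]$ and $d^-=d\cdot\mathbf 1[b>a]$. As functions of $b$, the part $d^+$ is nonincreasing and the part $d^-$ is nondecreasing.

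A quantizer divides the table into *cells* $(u,v)$. For a positive $M\times N$ table $\phi$, define

$$C_\phi(f,g)=\mathbb E\,d(L,\phi_{f(x)g(y)}),\qquad G_\phi(f,g)=\mathbb E\,[L\ln\phi_{f(x)g(y)}-\phi_{f(x)g(y)}+1].$$

Thus $C_\phi+G_\phi=I(X,Y)$.

**Lemma 2.1** *For $\ell\ge0$ and $z,z'>0$,*

$$(\ell-z)^2\le d(\ell^2,z^2),\qquad d^-(\ell^2,z^2)\le2(\ell-z)^2,\tag{1}$$

$$|d^-(\ell^2,z^2)-d^-(\ell^2,z'^2)|\le2|z-z'|\,(|z-\ell|+|z'-\ell|).\tag{2}$$

*If $\psi_{uv}=p(u,v)/(p(u)p(v))$ on the nonempty cells of $(f,g)$, then*

$$D(f,g)=\mathbb E\,d(L,\psi_{f(x)g(y)}),\qquad C_\phi(f,g)=D(f,g)+\sum_{u,v}p(u)p(v)\,d(\psi_{uv},\phi_{uv}).\tag{3}$$

*In particular, $D\le C_\phi$ and $G_\phi(f,g)\le I(f(X),g(Y))$.*

*Proof.* The first inequality follows from $\ln t\ge1-1/t$. The derivative of $d^-(\ell^2,z^2)$ in $z$ is $2(z^2-\ell^2)_+/z\le4(z-\ell)_+$. Integrating gives the other two inequalities.

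The identities (3) are standard [3, 8]. They follow by expanding $d$, since $\psi_{uv}$ is the mean of $L$ on its cell. ∎

From here through Section 2.3 we take $N=2$, with column classes $0$ and $1$. Let $(f^*,g^*)$ be optimal, let $\Delta$ be its loss, and let $\phi^*$ be its table of cell means.

By (3), $\Delta=0$ exactly when $L$ has at most $M$ distinct rows and at most two distinct columns. That case is solved directly, so assume $\Delta>0$. The entries of $L$ and $\phi^*$ lie in $[0,Q]$ and have denominators at most $Q^2$. Unequal entries therefore differ by at least $Q^{-4}$. Since $p(x)p(y)\ge Q^{-2}$, (1) and (3) give

$$\Delta\ge Q^{-11}/4\ge Q^{-13}.\tag{4}$$

Write $\pi_v=p(g^*=v)$, and label the classes so that $\pi=\pi_1\le1/2$. If $\pi=0$, every quantizer is optimal, so assume $\pi>0$. By also trying smaller values of $M$, we may assume that $f^*$ has no empty class. In what follows $p(u)$ means $p(f^*=u)$.

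Every row of $\phi^*$ satisfies

$$\pi_0\phi^*_{u0}+\pi_1\phi^*_{u1}=1.\tag{5}$$

We can therefore number the row classes so that $\phi^*_{u1}$ is nondecreasing and $\phi^*_{u0}$ is nonincreasing in $u$. We call a table with this property *monotone*.

Let $1/\varepsilon$ be an integer exceeding a suitable absolute constant, and put

$$K=\varepsilon^{-5},\qquad\eta=\varepsilon^6.$$

Through Section 2.3, the constants in $O(\cdot)$ are absolute.

To *guess* an object is to try every member of a computable list that contains it. We return the best quantizer found, so only the correct guesses need analysis. By (4), polynomially many bits of precision suffice to perform each minimization and comparison with additive error at most $\varepsilon\Delta$. These errors are absorbed in our bounds.

We first guess a power $\hat\pi$ of $1+\eta$ with $\pi\le\hat\pi\le(1+\eta)\pi$, using $\pi\ge1/Q$. Next we guess the table.

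**Lemma 2.2** *From a list of size $(n/\eta)^{O(M)}$ one can guess a positive monotone table $\phi$ such that, entrywise,*

$$\phi\ge\phi^*,\qquad|\phi-1|\le2|\phi^*-1|,\tag{6}$$

*and $\sum_{u,v}p(u)\pi_v\,d(\phi^*_{uv},\phi_{uv})\le3\eta\Delta$. Hence $C_\phi(f^*,g^*)\le(1+3\eta)\Delta$.*

*Proof.* Let $\Gamma$ consist of the positive numbers of the form $a$ or $a\pm(1+\eta)^i$. Here $a$ is $1$ or a value of $L$, and $i$ is an integer with $\eta Q^{-14}\le(1+\eta)^i\le2Q$. Round each entry of $\phi^*$ up to $\Gamma$. This preserves monotonicity.

Consider a positive entry $b$ and its rounded value $b'$. For every permitted $a$ we have $b\le b'\le b+\eta|a-b|$. Taking $a=1$ gives (6). Convexity of $d(b,\cdot)$, (1), and concavity of the square root give

$$d(b,b')\le\eta\,d(b,b+|a-b|)\le2\eta(\sqrt a-\sqrt b)^2\le2\eta\,d(a,b).$$

Average this over the values $a$ of $L$ in the cell. By (3), the positive entries contribute at most $2\eta\Delta$ in total.

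If $b=0$, then $0$ is a value of $L$. So $b'\le\eta Q^{-13}$, (6) holds, and $d(0,b')=b'\le\eta\Delta$. ∎

We also need the standard reduction of ordered labels to a minimum cut (see [15]).

**Lemma 2.3** *Suppose that $c_{xy}(u,1)-c_{xy}(u,0)$ is nonincreasing in $u$ for all $x,y$. Then $\sum_{x,y}c_{xy}(f(x),g(y))$ can be minimized in polynomial time. One may add terms that depend on a single value of $f$ or of $g$, and one may prescribe $f$ on any set of rows.*

*Proof.* Use the Boolean variables $g(y)$ and $\beta_{xi}=\mathbf 1[f(x)\ge i]$ for $2\le i\le M$. By hypothesis, the objective is an affine function plus a nonnegative combination of the products $\beta_{xi}(1-g(y))$.

Place the variables equal to $1$ on the source side of a directed cut. Each product is then an arc, and the linear terms are arcs at the source or sink. Infinite arcs enforce $\beta_{x,i+1}\le\beta_{xi}$. Prescribed rows contribute only affine terms. ∎

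The algorithm has two branches, and both are run. Which one succeeds depends on the size of

$$J=\mathbb E(\sqrt L-1)^2$$

relative to $\Delta$.

### 2.2 Strong Dependence

**Lemma 2.4** *If $J>K\Delta$, then after guessing $\hat\pi$, $\phi$ and two columns, one minimum cut finds a quantizer with loss at most $(1+O(\varepsilon))\Delta$.*

*Proof.* For functions of $x$, write $\|h\|^2=\mathbb E_xh^2$. Put

$$\ell_y(x)=\sqrt{L(x,y)},\qquad z_{f,v}(x)=\sqrt{\phi_{f(x)v}},\qquad z_v^*(x)=\sqrt{\phi^*_{f^*(x)v}}.$$

*A reference quantizer.* By (1) and (3), $\mathbb E_y\|\ell_y-z^*_{g^*(y)}\|^2\le\Delta$. Hence class $v$ contains a column $y_v$ for which $a_v=\ell_{y_v}$ satisfies $\pi_v\|a_v-z_v^*\|^2\le\Delta$. Guess $y_0,y_1$ and define

$$\Pi(f,g)=\mathbb E_y\|\ell_y-a_{g(y)}\|^2+\|z_{f,0}-a_0\|^2+\hat\pi\|z_{f,1}-a_1\|^2.$$

Each term of $\Pi$ depends on one value of $f$ or $g$, so we can compute a minimizer $(\hat f,\hat g)$. Lemma 2.2 and (1) give $\sum_v\pi_v\|z_{f^*,v}-z_v^*\|^2\le\Delta$. By the triangle inequality,

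$$\Pi(\hat f,\hat g)\le\Pi(f^*,g^*)=O(\Delta).\tag{7}$$

The two guessed columns are far apart. Indeed, let $\bar z=\pi_0z_0^*+\pi_1z_1^*$. By (5), $0\le\bar z\le1$ and

$$\sum_v\pi_v(z_v^*-1)^2=2(1-\bar z)\le2(1-\bar z^2)=2\pi_0\pi_1(z_0^*-z_1^*)^2.$$

Consequently

$$\sqrt J\le\sqrt\Delta+\sqrt{2\pi}\,\|z_0^*-z_1^*\|\le4\sqrt\Delta+\sqrt{2\pi}\,\|a_0-a_1\|.$$

Since $K$ is large, this gives

$$\pi\|a_0-a_1\|^2\ge K\Delta/4.\tag{8}$$

*The cut problem.* Write $C_\phi=C^++C^-$ according to the splitting of $d$, and set

$$\tilde C(f,g)=C^+(f,g)+C^-(f,\hat g)+C^-(\hat f,g)-C^-(\hat f,\hat g).$$

Because $\phi$ is monotone, $d^+(L,\phi_{u1})-d^+(L,\phi_{u0})$ is nonincreasing in $u$. Lemma 2.3 therefore minimizes $\tilde C+\varepsilon\Pi$. We output the minimizer.

*The error in $\tilde C$.* Let $(f,g)$ be any quantizer, and let $P$ bound both $\Pi(f,g)$ and $\Pi(\hat f,\hat g)$. Put $S=\{y:g(y)\ne\hat g(y)\}$. For functions of $(x,y)$, write $\|h\|_S^2=\mathbb E[\mathbf 1_S(y)h^2]$.

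On $S$ the maps $g$ and $\hat g$ together take both values, so

$$\|\sqrt L-a_0\|_S^2+\|\sqrt L-a_1\|_S^2\le2P.$$

It follows that $p(S)\|a_0-a_1\|^2\le4P$. By (8),

$$p(S)\le\theta\pi,\qquad\text{where }\theta=\frac{16P}{K\Delta}.\tag{9}$$

The last two terms of $\Pi$ have coefficients at least $\pi$. Hence $\|z_{f,v}-a_v\|_S^2\le\theta P$ for both $v$, and likewise for $\hat f$.

Columns outside $S$ contribute nothing to $C_\phi-\tilde C$. For the other columns, (2) and the Cauchy–Schwarz inequality give

$$|C_\phi-\tilde C|(f,g)\le2\sum_v\|z_{f,v}-z_{\hat f,v}\|_S\left(\|z_{f,v}-\sqrt L\|_S+\|z_{\hat f,v}-\sqrt L\|_S\right)=O\big((\theta+\sqrt\theta)P\big).\tag{10}$$

*Conclusion.* Apply this first to $(f^*,g^*)$. By (7), we may take $\theta=O(1/K)$. Then (10) and Lemma 2.2 give $\tilde C(f^*,g^*)\le(1+O(\varepsilon))\Delta$. Also, (9) gives $p(\hat g=1)\le2\pi$, so by (1),

$$C^-(\hat f,\hat g)\le2\,\mathbb E_y\|\ell_y-z_{\hat f,\hat g(y)}\|^2\le8\,\Pi(\hat f,\hat g)=O(\Delta).$$

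Thus $\tilde C\ge-O(\Delta)$ for every quantizer.

The output $(f,g)$ satisfies $\tilde C+\varepsilon\Pi\le(1+O(\varepsilon))\Delta$, and therefore $\Pi(f,g)=O(\Delta/\varepsilon)$. Apply (10) again, now with $P=O(\Delta/\varepsilon)$ and $\theta=O(\varepsilon^4)$. We obtain

$$D(f,g)\le C_\phi(f,g)\le\tilde C(f,g)+O(\varepsilon\Delta)\le(1+O(\varepsilon))\Delta.\qquad∎$$

### 2.3 Weak Dependence

Assume now that $J\le K\Delta$. The mutual information may still be much larger than $\Delta$, because rare entries can have enormous values of $L$. We will assign most rows by enumeration and leave the rows that carry such entries to a minimum cut.

Jensen's inequality gives

$$\sum_{u,v}p(u)\pi_v\left(\sqrt{\phi^*_{uv}}-1\right)^2\le J\le K\Delta.\tag{11}$$

Raise every entry of $\phi$ that is below $\eta$ to $\eta$. Monotonicity and (6) are preserved. A changed entry has $d(\phi^*_{uv},\eta)\le\eta\le4\eta(\sqrt{\phi^*_{uv}}-1)^2$. By (3) and (11), the new table satisfies

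$$C_\phi(f^*,g^*)\le(1+O(\varepsilon))\Delta.\tag{12}$$

Let $\Lambda_0=1/\eta$ and $\Lambda_{j+1}=\Lambda_j^{4/\varepsilon}$. One of the $M+1$ intervals $(\Lambda_j,\Lambda_{j+1}]$, $0\le j\le M$, contains no entry $\phi_{u1}$. For that $j$, put $\Lambda=\Lambda_j$ and $\tau=\Lambda^{1/\varepsilon}$. Note that $K\Lambda/\tau\le K\eta=\varepsilon$.

Call the class $u$ and the cell $(u,1)$ *special* if $\phi_{u1}>\tau^4$. All other classes and cells are *ordinary*. By (5) and (6), $\phi_{u0}\le3$. Thus the entries of ordinary cells lie in $[1/\Lambda,\Lambda]$. An ordinary class exists, because $\sum_up(u)\phi^*_{u1}=1$.

Define

$$L^{\rm hi}=L\cdot\mathbf 1[L>\tau],\qquad L^{\rm lo}=L-L^{\rm hi},\qquad T=\{x:\mathbb E_yL^{\rm hi}\ge\hat\pi\tau\}.$$

For $a\ge4$ we have $a\le4(\sqrt a-1)^2$, and special entries satisfy $\phi\le2\phi^*$ by (6). Hence

$$\pi\sum_{u\text{ special}}p(u)\phi_{u1}\le8K\Delta,\qquad\mathbb EL^{\rm hi}\le4K\Delta,\qquad\pi\,p(T)\le\frac{4K\Delta}{\tau}.\tag{13}$$

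In an ordinary cell, $d(L,\phi_{uv})\ge L^{\rm hi}(\ln(\tau/\Lambda)-1)$. So whenever $C_\phi(f,g^*)\le2\Delta$,

$$\mathbb E\big[L^{\rm hi}\,\mathbf 1[(f(x),g^*(y))\text{ is ordinary}]\big]=O(\varepsilon\Delta/\ln\Lambda).\tag{14}$$

**Lemma 2.5** *Suppose $J\le K\Delta$. There is a map $f'$ that agrees with $f^*$ on $T$, takes ordinary values off $T$, and satisfies $C_\phi(f',g^*)\le(1+O(\varepsilon))\Delta$. Its values off $T$ can be guessed from a list of size $t^{O(t)}(n+1)^M$, where $t=\tau^6$.*

*Proof.* Let $\rho(x)$ be the mean of $L(x,\cdot)$ over the class $g^*=1$. Since $\mathbb E_yL=1$, we have $G_\phi(f,g^*)=\mathbb E_x\gamma_{f(x)}(\rho(x))$, where

$$\gamma_u(\rho)=\pi(\rho-1)r_u-k_u,\qquad r_u=\ln\frac{\phi_{u1}}{\phi_{u0}},\qquad k_u=\sum_v\pi_v\,d(1,\phi_{uv}).$$

For $a\ge1/\Lambda$ we have $(\ln a)^2/(2\Lambda)\le d(1,a)\le\Lambda(a-1)^2$. Together with (5) and (6), this gives

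$$\frac{\pi r_u^2}{4\Lambda}\le k_u\le8\Lambda\pi(\phi^*_{u1}-1)^2.\tag{15}$$

For ordinary $u$ we thus have $k_u\le8\Lambda^3\pi$, and also $|r_u|\le2\ln\Lambda$. By (11), the sum of $p(u)k_u$ over the ordinary classes is $O(\Lambda^2K\Delta)$.

*The list.* Let $h=\min(L,\tau)$ and $R^2=\mathbb E(h-1)^2\le4\tau K\Delta$. Let $b(x)$ be the mean of $h(x,\cdot)$ over the class $g^*=1$.

Consider the operator with kernel $h-1$ between the $L^2$ spaces of the marginals. Its squared singular values sum to $R^2$, so those after the first $t$ are at most $R^2/t$. It maps the function $\mathbf 1[g^*=1]/\pi$, of norm $\pi^{-1/2}$, to $b-1$. Hence $\|b-1\|\le R/\sqrt\pi$, and $b-1$ is within $R/\sqrt{t\pi}$ of the span of the first $t$ left singular vectors.

In that span, take a net of mesh $R/\sqrt{t\hat\pi}$ for the ball of radius $2R/\sqrt{\hat\pi}$. It has $t^{O(t)}$ points. From it we guess a rational function $\hat b$ with

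$$\pi\|\hat b-b\|^2=O(\tau K\Delta/t),\qquad\pi\|\hat b-1\|^2=O(\tau K\Delta).\tag{16}$$

Computing the singular value decomposition approximately affects only the constants.

For $x\notin T$, let $f'(x)$ be the least ordinary $u$ that maximizes $\gamma_u(\hat b(x))$ among ordinary classes. The slopes $\pi r_u$ are nondecreasing in $u$, so $f'(x)$ is a nondecreasing function of $\hat b(x)$. There are at most $(n+1)^M$ such assignments. Listing them requires no knowledge of $\pi$.

*The cost.* For $x\notin T$, write $u=f^*(x)$ and $u'=f'(x)$. We must bound the total of $p(x)[\gamma_u(\rho)-\gamma_{u'}(\rho)]$.

Suppose first that $u$ is special. Since $x\notin T$, we have $\rho\le\tau+\hat\pi\tau/\pi\le3\tau$. By (15), $\gamma_u(\rho)\le\pi\Lambda(\rho-1)^2$. Also $-\gamma_{u'}(\rho)\le6\pi\tau\ln\Lambda+8\pi\Lambda^3$. The difference is therefore $O(\pi\tau^3)$. By (13), these rows have mass at most $8K\Delta/(\pi\tau^4)$. They contribute $O(K\Delta/\tau)=O(\varepsilon\Delta)$.

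Suppose next that $u$ is ordinary, and put $\delta=|r_u-r_{u'}|\le4\ln\Lambda$. Since $\gamma_{u'}(\hat b)\ge\gamma_u(\hat b)$,

$$\gamma_u(\rho)-\gamma_{u'}(\rho)\le\pi(\rho-b)\delta+\pi|b-\hat b|\delta.$$

We have $0\le\pi(\rho-b)\le\mathbb E_yL^{\rm hi}$. The first term therefore contributes $O(\varepsilon\Delta)$, by (14) applied to $f^*$.

For the second term, (15) and the choice of $u'$ give

$$\frac{\pi\delta^2}{8\Lambda}\le k_u+k_{u'}\le2k_u+\pi|\hat b-1|\delta.$$

Hence $\pi\delta^2\le32\Lambda k_u+64\Lambda^2\pi(\hat b-1)^2$. By (16), the total of $p(x)\pi\delta^2$ over these rows is $O(\tau^3K\Delta)$. By Cauchy–Schwarz and (16), the second term contributes $O(\tau^2K\Delta/\sqrt t)=O(\varepsilon\Delta)$.

The lemma now follows from (12). ∎

It remains to choose $g$ and the values of $f$ on $T$. For a fixed table, $G_\phi$ contains the product of the mass of a special class with $p(g=1)$, and this product has the wrong sign for a cut. We remove it by letting the table depend on $g$.

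**Lemma 2.6** *Suppose $J\le K\Delta$. Given $\hat\pi$, $\phi$ and the values of $f'$ off $T$, one minimum cut finds a quantizer with loss at most $(1+O(\varepsilon))\Delta$.*

*Proof.* Let $f$ agree with $f'$ off $T$, and let $g$ be arbitrary. Put $\sigma=p(g=1)$ and $\kappa=\eta+\sigma/\hat\pi$. Define three tables:

| | ordinary cell | special cell |
|---|---|---|
| $\phi^\kappa$ | $\phi$ | $\Lambda+\phi/\kappa$ |
| $\phi^{\rm lo}$ | $\phi$ | $\Lambda$ |
| $\phi^{\rm hi}$ | $\eta\phi$ | $\phi$ |

The last two are monotone and do not depend on $g$. Since $\kappa\ge\eta$, we have $\phi^\kappa\ge\phi^{\rm hi}/\kappa$. Thus

$$\ln\phi^\kappa\ge\ln\phi^{\rm lo},\qquad\ln\phi^\kappa\ge\ln\phi^{\rm hi}-(\kappa-1).$$

Writing $u=f(x)$, define

$$w(x)=\begin{cases}(1-\sigma)\phi_{u0}+\sigma\phi_{u1},&x\notin T,\\ \phi_{u0}+\sigma\Lambda+\hat\pi\phi_{u1}\mathbf 1[u\text{ special}],&x\in T.\end{cases}$$

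Since $\sigma/\kappa\le\hat\pi$, we have $\mathbb E_y\phi^\kappa_{u\,g(y)}\le w(x)$. Therefore the function

$$\tilde G(f,g)=\mathbb E\big[L^{\rm lo}\ln\phi^{\rm lo}_{f(x)g(y)}+L^{\rm hi}\ln\phi^{\rm hi}_{f(x)g(y)}\big]-(\kappa-1)\mathbb EL^{\rm hi}-\mathbb E_xw+1$$

satisfies

$$\tilde G(f,g)\le G_{\phi^\kappa}(f,g)\le I(f(X),g(Y)).\tag{17}$$

Lemma 2.3 applies to $-\tilde G$. The logarithmic terms qualify because their tables are monotone. The numbers $\sigma$ and $\kappa$ are affine in $g$. Off $T$ the map $f$ is prescribed, and on $T$ the quantity $w(x)$ is a function of $f(x)$ plus a multiple of $\sigma$. We output the maximizer of $\tilde G$.

At $(f',g^*)$ we have $\sigma=\pi$ and $\kappa\le1+\eta$. Each special class of $f'$ is contained in the corresponding class of $f^*$, so (13) applies to it. The difference $G_\phi-\tilde G$ at this point has four parts.

1. Low entries in special cells contribute at most $\tau\pi\sum_{u\text{ special}}p(u)\ln\phi_{u1}$. Here $\ln\phi_{u1}\le\sqrt{\phi_{u1}}\le\phi_{u1}/\tau^2$, so this is at most $8K\Delta/\tau$.
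2. High entries in ordinary cells contribute $\ln(1/\eta)\cdot O(\varepsilon\Delta/\ln\Lambda)$, by (14) and Lemma 2.5.
3. The term $(\kappa-1)\mathbb EL^{\rm hi}$ is at most $4\eta K\Delta$.
4. The use of $w$ on $T$ contributes at most $\pi p(T)(3+\Lambda)+8\eta K\Delta$.

Each part is $O(\varepsilon\Delta)$. By (17), the output retains at least $G_\phi(f',g^*)-O(\varepsilon\Delta)$ of the information. Its loss is thus at most $C_\phi(f',g^*)+O(\varepsilon\Delta)$, and Lemma 2.5 finishes the proof. ∎

### 2.4 Approximation Problems for Quantization

For fixed numbers of classes, we name the following problems.

**$M\cdot N$-LOSS:** Given a two-way table, find a joint quantizer with $M$ and $N$ classes that minimizes $D$.

**$M_1\cdots M_r$-LOSS:** Given an $r$-way table, quantize the $i$th variable to $M_i$ classes, for each $i$, so as to minimize the decrease $D$ in the multi-information $\sum_iH(X_i)-H(X_1,\dots,X_r)$.

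For $r=2$ the two problems coincide. The first identity in (3) holds for every $r$, with $L$ and $\psi$ defined using the product of all $r$ marginals.

**Theorem 2.7** *For every $M\ge2$ and $\varepsilon>0$, a deterministic algorithm approximates $M\cdot2$-LOSS within a factor $1+\varepsilon$, on every input, in time $c(\varepsilon,M)\,n^{O(M)}$. The exponent does not depend on $\varepsilon$.*

*Proof.* Run both branches for all guesses and return the best quantizer. Lemma 2.4 applies if $J>K\Delta$, and Lemmas 2.5 and 2.6 apply otherwise. The number $t$ is bounded in terms of $\varepsilon$ and $M$, which gives the running time. Finally, rescale $\varepsilon$ by an absolute constant. ∎

The hardness proofs share one construction. Fix an $M_1\times\dots\times M_r$ table $A$ of nonnegative integers. Suppose that, for each variable, the slices of $A$ are nonzero and pairwise nonproportional.

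Give the $i$th variable $M_i$ *heavy* symbols and any number of *light* symbols. The entries whose coordinates are all heavy form the table $WA$, where $W$ is a large integer. The remaining entries have total weight $\mu\ge2$. Let $\mu_i$ be the weight of those whose $i$th coordinate is light.

Call a quantizer *proper* if it separates the heavy symbols of each variable. Every cell of a proper quantizer contains exactly one entry of $WA$. Let $\nu$ be the total weight of the cells in which that entry is zero.

**Lemma 2.8** *There is $c>0$ such that the following holds whenever $\mu\le cW$. Every improper quantizer has $D\ge c$, and every proper quantizer has*

$$QD=(\mu_1+\dots+\mu_r-\mu+\nu)\ln W+O(\mu\ln\mu).\tag{18}$$

*The constants depend only on $A$.*

*Proof.* As $\mu/W\to0$, the marginal probabilities of the heavy symbols, and the values of $L$ on all-heavy entries, converge to those of $A$. Suppose two heavy symbols share a class. Their slices of $A$ are not proportional, so some cell contains two all-heavy entries whose values of $\sqrt L$ differ by $\Omega(1)$. By (1) and (3), $D=\Omega(1)$.

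Now let the quantizer be proper, and put $\xi(a)=a\ln(a/W)$. Applying $\xi$ to total weights, the entropy formula for $D$ reads

$$QD=\Big(\sum_{\rm entries}\xi-\sum_{\rm cells}\xi\Big)-\sum_{i=1}^r\Big(\sum_{\text{symbols of }X_i}\xi-\sum_{\text{classes of }X_i}\xi\Big).$$

For integers $0\le a\le\mu$, we have $\xi(a)=-a\ln W+O(a\ln\mu)$. For $a=\Theta(W)$, adding at most $\mu$ to $a$ changes $\xi$ by $O(\mu)$. Up to an error $O(\mu\ln\mu)$, the first bracket is therefore $(\nu-\mu)\ln W$, and the bracket for $X_i$ is $-\mu_i\ln W$. ∎

**Theorem 2.9** *Approximation within a factor $1.002$ is NP-hard for*

*(a) $M\cdot N$-LOSS, for all fixed $M,N\ge3$;*

*(b) $M_1\cdots M_r$-LOSS, for all fixed $r\ge3$ and $M_1,\dots,M_r\ge2$.*

*This holds even for tables of polynomially bounded integers.*

*Proof.* Håstad [14] proved that, for any constant $\lambda>16/17$, it is NP-hard to find a cut in a graph with at least $\lambda$ times the maximum number of edges. Take a graph with $m$ edges, no isolated vertices, and maximum cut $C\ge m/2$. Multiple edges are allowed, and we may assume that $m$ is large.

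Replace each edge by a path of three edges, which we call *links*. Give the two new vertices types $1$ and $2$, and give the original vertices type $3$. Each link then joins types $i$ and $i+1$ modulo $3$.

Given a bit at every vertex, call a link *bad* if its ends have equal bits. A path must contain a bad link if its original edge is uncut. Its inner bits can be chosen so that it has exactly one bad link in that case, and none otherwise. Thus the minimum number of bad links is $m-C$, and an assignment with $j$ bad links yields a cut of size at least $m-j$.

*Construction for (a).* Give index $u$ the color $\min(u,3)$, and read colors modulo $3$. Put $A_{uv}=u+v$ if $u$ and $v$ have different colors, and $A_{uv}=0$ otherwise. Rows of different colors have different supports. The rows with $u\ge3$ are $(u+1,u+2,0,\dots,0)$, so no two rows are proportional. The same holds for the columns. The pattern of colors is a six-cycle, whose list homomorphism problem is a known source of hardness [10].

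The light columns are the vertices of the subdivided graph. For each link between types $i$ and $i+1$, create two light rows, each with weight $1$ at both ends of the link. The first row also has weight $1$ in heavy column $i+2$, and the second has weight $1$ in heavy column $i$. Here indices are taken in $\{1,2,3\}$.

Finally, give each light column of type $i$ an entry in heavy row $i+2$, equal to the number of light rows that meet it. Then $\mu_1=18m$, $\mu_2=24m$ and $\mu=30m$.

A proper quantizer gives each symbol the color of the heavy symbol in its class. Every coloring of the light symbols arises this way, and $\nu$ is the weight of the entries whose row and column have the same color.

Suppose a light column of type $i$ has color $i+2$. Recoloring it $i$ does not increase $\nu$, since its entry in the heavy row weighs as much as all its other entries together. We may therefore assume its color is $i$ or $i+1$, which we read as bit $0$ or bit $1$ respectively.

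The least possible contribution of a light row to $\nu$ is $1$ if its three columns show all three colors, and $0$ otherwise. For the first row of a link, all three colors appear exactly when both bits are $0$. For the second row, they appear exactly when both bits are $1$. Hence $\nu$ is at least the number of bad links, with equality for the best row colors.

*Construction for (b).* Put $A(u_1,\dots,u_r)=\sum_jj\,u_j$ if $u_1+u_2+u_3$ is even, and $0$ otherwise. Two slices $u,u'$ of variable $i$ have nonempty supports that are either disjoint or equal. In the second case their entries are $iu+s$ and $iu'+s$, where $s$ depends only on the other coordinates.

The number $s$ takes at least two values on the support. To see this, take a point of the support whose other coordinates lie in $\{1,2\}$. Exchange $1$ and $2$ in two of the first three coordinates other than $i$. This preserves parity and changes $s$. The slices are therefore not proportional.

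The vertices of type $i$ become the light symbols of variable $i$. Each link gives one entry of weight $1$, whose coordinates are its two ends and the heavy symbol $1$ in every other variable. Then $\mu=3m$ and $\sum_i\mu_i=6m$. For a proper quantizer, let the bit of a vertex be the parity of the heavy symbol in its class. Then $\nu$ is the number of bad links.

*Conclusion in both cases.* Take $W=m^k$ for a large constant $k$. By (18), proper quantizers satisfy

$$QD/\ln W=\alpha m+\nu+O(m/k),$$

where $\alpha=12$ in (a) and $\alpha=3$ in (b). Their loss tends to zero as $m$ grows, so any $1.002$-approximate solution is proper. The minimum of $\nu$ is $m-C$, and such a solution therefore yields a cut of size at least

$$m-\nu\ge C-0.002\,(13m-C)-O(m/k)\ge(0.95-O(1/k))\,C.$$

For large $k$, the last coefficient exceeds $16/17$. ∎

**Theorem 2.10** *For each fixed $M\ge2$, $M\cdot2$-LOSS has no fully polynomial approximation scheme unless P = NP.*

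*Proof.* Finding a minimum bisection of a graph is NP-hard [13]. Take a simple graph with a large even number $m$ of vertices. Let $A$ have rows $(M-1-u,\,u)$ for $0\le u<M$, and put $W=m^7$.

Each vertex $a$ gives a light row and a light column. Put weight $1$ at $(a,b)$ whenever $a$ and $b$ are adjacent, and weight $m^5-\deg a$ at $(a,a)$. Then $\mu=m^6$ and $Q=\Theta(m^7)$. By Lemma 2.8, the optimum is $o(1)$ and every $2$-approximate solution is proper. Label the classes of a proper quantizer by their heavy symbols.

Let $F(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b$, which is nondecreasing in both arguments. Put $F_0=\sum_uF(WA_{u0},WA_{u1})$, and let $n_{uv}$ be the cell weights. Up to a constant independent of the quantizer, $QD$ equals

$$Q\big(\ln2-H(g(Y))\big)+\Big(\sum_uF(n_{u0},n_{u1})-F_0\Big).\tag{19}$$

Both terms are nonnegative.

If $g$ does not bisect the vertices, then $|p(g=1)-\frac12|\ge m^5/Q$. By Pinsker's inequality, the first term is then $\Omega(m^3)$.

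If $f(a)\ne(M-1)g(a)$ for some vertex $a$, then its diagonal entry falls in a cell $(u,v)$ with $A_{u,1-v}\ge1$. The corresponding partial derivative of $F$ is $\Omega(1)$, so the second term is $\Omega(m^5)$.

In the remaining case $g$ is a bisection cutting some number $j$ of edges, and (19) equals $2F(B-j,j)$, where $B=(M-1)W+m^6/2$. This is $O(m^2\ln m)$, and it increases by more than $1$ with each unit increase in $j$.

Thus every solution whose loss is within $1/Q$ of the optimum encodes a minimum bisection. A fully polynomial scheme would find one with $\varepsilon=1/Q$. ∎

**Corollary 2.11** *Assume P ≠ NP, and fix $r\ge2$ and $M_1,\dots,M_r\ge2$. Then $M_1\cdots M_r$-LOSS has a PTAS if and only if $r=2$ and $\min(M_1,M_2)=2$. In no case does it have a fully polynomial scheme.*

*Proof.* Combine Theorems 2.7, 2.9 and 2.10, exchanging the two variables if necessary. ∎

## 3 Discussion

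The obstruction to approximation comes from nearly empty cells of the quantized table. Weight placed in such a cell is charged a large logarithm, so the cell acts as a forbidden pair of labels. Unless P = NP, no polynomial-time version of alternating minimization or annealing can guarantee nearly optimal loss, even with three classes on each side. When one side is binary, a minimum cut reassigns rows and columns simultaneously and accounts for these charges.

The factor $c(\varepsilon,M)$ in Theorem 2.7 is far too large for practical use, and we have not optimized the constant $1.002$. Our ratios concern the lost information, and do not give multiplicative guarantees for the retained information. We leave open the best ratio for each pair $M,N\ge3$, and whether a scheme exists for $N=2$ when $M$ is part of the input.

## References

[1] M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 6(4), 2010.

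[2] A. Anagnostopoulos, A. Dasgupta, and R. Kumar. Approximation algorithms for co-clustering. In *Proc. PODS*, 2008.

[3] A. Banerjee, I. Dhillon, J. Ghosh, S. Merugu, and D. S. Modha. A generalized maximum entropy approach to Bregman co-clustering and matrix approximation. *Journal of Machine Learning Research*, 8, 2007.

[4] R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

[5] L. Bulteau, V. Froese, S. Hartung, and R. Niedermeier. Co-clustering under the maximum norm. arXiv:1512.05693, 2015.

[6] K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. In *Proc. COLT*, 2008.

[7] F. Cicalese and E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.

[8] I. S. Dhillon, S. Mallela, and D. S. Modha. Information-theoretic co-clustering. In *Proc. KDD*, 2003.

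[9] A. G. Dimitrov and J. P. Miller. Neural coding and decoding: communication channels and quantization. *Network: Computation in Neural Systems*, 12(4):441–472, 2001.

[10] T. Feder, P. Hell, and J. Huang. List homomorphisms and circular arc graphs. *Combinatorica*, 19, 1999.

[11] N. Friedman, O. Mosenzon, N. Slonim, and N. Tishby. Multivariate information bottleneck. In *Proc. UAI*, 2001.

[12] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[13] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

[14] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[15] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10), 2003.

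[16] S. Jegelka, S. Sra, and A. Banerjee. Approximation algorithms for Bregman co-clustering and tensor clustering. arXiv:0812.0389, 2008.

[17] M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. In *Proc. STOC*, 2009.

[18] B. M. Kurkoski and H. Yagi. Quantization of binary-input discrete memoryless channels. *IEEE Transactions on Information Theory*, 60(8):4544–4552, 2014.

[19] B. Mumey and T. Gedeon. Optimal mutual information quantization is NP-complete. Manuscript, 2003.

[20] M. Narasimhan and J. Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. In *Proc. UAI*, 2005.
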